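\documentclass[11pt]{article}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ALG}{\textsf{ALG}}
\newcommand{\OPT}{\textsf{OPT}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Revoke, Restart or Resume:\\ Deterministic Throughput Scheduling for Every Weight Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
We consider deterministic real-time throughput scheduling on one machine when the (length, weight) pair of every job comes from a set $T$ known to the algorithm. The set is arbitrary; for example, it may be the graph of any weight function. For every $T$ we determine the optimal competitive ratio, up to absolute constant factors, in both the \emph{preemption-revoke} and the \emph{preemption-restart} model. The answer is given by two explicit parameters $\delta(T)\le\nu(T)$. With restarts the ratio is $\Theta(\delta)$, the same as for interval scheduling, and one restart per job suffices. With revoking the ratio is $\Theta(\nu)$.

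In the \emph{preemption-resume} model the ratio lies between $\Omega(\nu/\log 2\nu)$ and $O(\nu)$. Hence revoking and resuming admit constant ratios on exactly the same sets $T$, and we characterize these sets, as well as the larger family for restarting. The logarithm cannot be removed: for unit weights and lengths in $[1,\Delta]$ we give an $O(\log\Delta/\log\log\Delta)$-competitive algorithm with resuming, which matches the 1994 lower bound of Baruah, Haritsa and Sharma.
\end{abstract}

\section{Introduction}

In throughput scheduling, jobs compete for a single machine. A job has a release time, a length, a deadline and a weight, and its weight is earned if it is finished by the deadline. Interval scheduling is the case in which no job has any slack. We work in the real-time model, where a job becomes known at its release time.

Much depends on what happens to a job that is interrupted. There are three standard answers:
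\begin{enumerate}
\item In the preemption-revoke model the job is lost.
\item In the preemption-restart model the job survives, but the work done on it is lost.
\item In the preemption-resume model both the job and the work survive.
\end{enumerate}

With unrestricted weights, none of these models admits a bounded competitive ratio. Research has therefore proceeded one family of instances at a time: unit weights, proportional weights, convex or decreasing weight functions, bounded lengths, few lengths. He~\cite{He25} showed that the models really do differ. For unit weights, restarting gives a constant ratio and revoking does not. His paper ends by asking which restrictions on the input make a constant ratio possible. We answer this for every restriction on the lengths and weights of individual jobs, and we determine in each case how much restarting is worth.

\subsection{Related Work}

Unweighted intervals can be scheduled optimally in real time with revoking, as shown by Faigle and Nawijn~\cite{FN95}. Woeginger~\cite{Woe94} studied intervals whose weight is a function $f$ of their length. He obtained ratio $4$ when $f$ is C-benevolent (convex and increasing, with $f(0)=0$) or D-benevolent (non-increasing), and showed that no constant is possible for $f(p)=p^\alpha$ with $0<\alpha<1$. Canetti and Irani~\cite{CI98} ruled out a constant ratio for arbitrary weights even with randomization.

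For unweighted jobs with slack, Hoogeveen et al.~\cite{HPW00} gave a $2$-competitive algorithm with restarts, while He~\cite{He25} proved that the ratio with revoking is unbounded. Zhou and Li~\cite{ZL26} studied restarts when all jobs have the same slack, and found exact ratios for some announced sets of three lengths.

In the preemption-resume model, Koren and Shasha~\cite{KS95} obtained the optimal ratio $(1+\sqrt k)^2$ for densities within a factor $k$. For arbitrary weights and integer lengths up to $\Delta$ the ratio is $\Theta(\Delta/\log\Delta)$; see Ting~\cite{Ting08} and D\"urr et al.~\cite{DJT12}. Constant ratios are possible when slack is proportional to length~\cite{LMNY13,CEMSS20}. For unit weights and lengths in $[1,\Delta]$, Baruah et al.~\cite{BHS94} proved a deterministic lower bound of $\Omega(\log\Delta/\log\log\Delta)$. To our knowledge the best deterministic upper bound has been $O(\log\Delta)$, due to Kalyanasundaram and Pruhs~\cite{KP03}, who also gave a randomized algorithm with constant ratio.

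Closest to this paper is the work of Borodin, He and Mottu~\cite{BHM26}, who ask how far deterministic results for intervals extend to jobs with slack. With revoking, they prove that the optimal ratio is $k+1$ for unweighted instances with $k$ lengths, and they achieve ratio $4$ for C-benevolent weights and for equal lengths. With restarts they achieve ratio $5$ for D-benevolent weights. On these families their constants are much better than ours. Our aim is a single result that covers every family.

\subsection{Our Contribution}

A \emph{type} is a pair $(p,w)$ of a positive length and a positive weight. Its \emph{density} is $\rho=w/p$. A \emph{catalog} is any nonempty set $T$ of types, finite or infinite. Define
\[
g(u)=\sup\{w/p : (p,w)\in T,\ w\le u\},\qquad
h(a,b)=\int_a^b\frac{du}{g(u)}\quad(0<a<b),
\]
and $h(a,b)=0$ for $a\ge b$. We use $\sup\emptyset=0$, $1/0=\infty$ and $1/\infty=0$.

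A \emph{nest} is a sequence $(p_1,w_1),\dots,(p_m,w_m)$ of types in $T$ with $m\ge1$ and $p_{i+1}\le p_i/2$. Its \emph{weight} is $N=\sum_i w_i$. For $R>0$, the nest is \emph{$R$-critical} if
\begin{equation}\label{eq:critical}
R\cdot h(N/R,\,w_i)\le p_i\qquad\text{for all } i=1,\dots,m.
\end{equation}
A single type counts as a nest. Our two parameters are
\[
\delta(T)=\sup\{R:\text{some single type is $R$-critical}\},\qquad
\nu(T)=\sup\{R:\text{some nest is $R$-critical}\}.
\]
Every type is $1$-critical, so $1\le\delta\le\nu\le\infty$.

To read \eqref{eq:critical}, suppose that the optimum has reached $Ru$ and the algorithm has earned nothing. If the algorithm wants a ratio below $R$, it cannot switch to a job of weight at most $u$. Such jobs raise the optimum at rate $g(u)$. Thus $R\,h(N/R,w)$ is the time needed to push the optimum from $N$ to $Rw$ with jobs that the algorithm must refuse. A nest is critical if, after a head start equal to its weight, this can be done while any one of its jobs runs.

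Write $\CR_{\rm model}(T)$ for the optimal deterministic ratio on instances with types in $T$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for every catalog $T$,
\begin{align*}
\delta/40\ &\le\ \CR_{\rm interval}(T)\ \le\ \CR_{\rm restart}(T)\ \le\ 15\,\delta,\\
\nu/80\ &\le\ \CR_{\rm revoke}(T)\ \le\ 54\,\nu,\\
c\,\nu/\log(2\nu)\ &\le\ \CR_{\rm resume}(T)\ \le\ 54\,\nu.
\end{align*}
If a parameter is infinite, so are the corresponding ratios. The upper bound for restarting holds even if each job may be restarted only once.
\end{theorem}

The lower bounds are Theorems~\ref{thm:interval}--\ref{thm:resumeLB}, and the upper bounds are Theorem~\ref{thm:alg}. Three consequences stand out. With restarts, slack never costs more than a constant factor. The price of forbidding restarts is $\Theta(\nu/\delta)$, and up to a constant all of it is paid for forbidding the first restart. Finally, the weakest and the strongest form of preemption admit constant ratios on the same catalogs. Note that resuming can have a worse ratio than restarting, since it also strengthens the offline optimum.

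Section~\ref{sec:constant} turns Theorem~\ref{thm:main} into a simple test for a constant ratio and evaluates some examples. Section~\ref{sec:unit} proves that $\CR_{\rm resume}=\Theta(\log\Delta/\log\log\Delta)$ for unit weights and lengths in $[1,\Delta]$, where $\nu=\Theta(\log\Delta)$. So the logarithm in Theorem~\ref{thm:main} is necessary.

\section{Preliminaries}

\subsection{Problem Definition}
A job $J_j$ has a release time $r_j$, a type $(p_j,w_j)\in T$ and an arbitrary slack $s_j\ge0$, all revealed at time $r_j$. Its deadline is $d_j=r_j+p_j+s_j$ and its window is $[r_j,d_j)$. An instance is a finite set of jobs, in which a type may occur many times. The algorithm knows $T$ and maximizes the total weight of the jobs completed within their windows. We place no limit on its computation.

\subsection{The Three Preemption Models}
With revoking or restarting, $J_j$ is completed by an uninterrupted run of length $p_j$ that begins in $[r_j,r_j+s_j]$. Revoking allows one start per job, and restarting allows any number. In both cases the offline optimum is non-preemptive. With resuming, any $p_j$ units of processing inside the window complete the job, both for the algorithm and for the optimum. If all slacks are zero the three models coincide, and this defines $\CR_{\rm interval}$.

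\subsection{Notation and Convention on Competitive Ratios}
The symbols $\ALG$ and $\OPT$ stand for a deterministic algorithm and an optimal schedule, and also for the weights they earn. Unlike~\cite{He25,BHM26}, we state ratios as numbers at least $1$. An algorithm is $R$-competitive if $\OPT\le R\cdot\ALG$ on every instance, and $\CR$ is the infimum of the achievable $R$. Logarithms are to base $2$.

We will use the following fact, which holds because $h$ is non-increasing in its first argument.
\begin{equation}\label{eq:sub}
\begin{minipage}{0.86\textwidth}
If a nest of weight $N$ is $R$-critical and $x\ge1$, then every subsequence of weight at least $N/x$ is an $(R/x)$-critical nest.
\end{minipage}
\end{equation}

\subsection{Notation Summary}
\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l l}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$r_j,\ s_j,\ d_j$ & Release time, slack and deadline of $J_j$\\
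$p_j,\ w_j,\ \rho_j$ & Length, weight and density of $J_j$\\
$g(u)$ & Supremum of the densities of types of weight at most $u$\\
$h(a,b)$ & Integral of $1/g$ from $a$ to $b$\\
$N$ & Total weight of a nest\\
$\delta,\ \nu$ & Supremum of the critical values of single types, and of nests\\
\bottomrule
\end{tabular}
\caption{Recurring symbols.}
\end{table}

\section{A Warm-Up Lower Bound}

We begin with intervals. The argument also supplies the last step of the other two lower bounds.

\begin{theorem}\label{thm:interval}
For every catalog, $\CR_{\rm interval}\ge\delta/40$.
\end{theorem}

Playing a stream of short jobs against one long job is a standard device~\cite{Woe94,Ting08,DJT12}. The next lemma adapts it to an arbitrary catalog.

\begin{lemma}\label{lem:stream}
Let $R,u_0>0$. In any of the three models, suppose that at time $t_0$:
\begin{itemize}
\item[(i)] the jobs released so far admit a schedule of weight at least $Ru_0$;
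\item[(ii)] $\ALG$ has completed nothing, and all released jobs but at most one can no longer be completed by it;
\item[(iii)] if one job $J$ remains and has type $(p,w)$, then $R\,h(u_0,w)\le p$, the job needs at least $p/4$ further processing, and it is lost unless $\ALG$ runs it without a break from $t_0$ on.
\end{itemize}
Then the adversary can force $\OPT\ge(R/40)\ALG$ by adding finitely many jobs with zero slack.
\end{lemma}

\begin{proof}
If $R\le40$, or no job remains, or $w<2u_0$, nothing needs to be added. Otherwise let $u_k=2^ku_0$, and choose $L\ge1$ with $u_L\le w<2u_L$. Since $g$ is non-decreasing, $h(u_{k-1},u_k)\ge u_k/(2g(u_k))$. Hence
\[
\sum_{k=1}^L\frac{Ru_k}{10\,g(u_k)}\le\frac R5\,h(u_0,w)\le\frac p5 .
\]
In particular every $g(u_k)$ in this sum is positive. For $k=1,\dots,L$ we can therefore pick a type of weight at most $u_k$ and density $\rho_k$ so that $\sum_k Ru_k/(10\rho_k)<p/4$.

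\emph{Stage $k$} consists of the fewest copies of the $k$th type whose total weight is at least $Ru_k/20$. This total is at most $Ru_k/20+u_k\le Ru_k/10$. So all stages together have length less than $p/4$. Starting at $t_0$, the adversary releases the jobs of stages $1,\dots,L$ back to back with zero slack. It releases nothing more once $\ALG$ has interrupted $J$.

\step{Case 1 ($\ALG$ completes $J$).} All stages are released, and they expire while $J$ runs. Then $\ALG=w<2u_L$ and $\OPT\ge Ru_L/20$.

\step{Case 2 ($\ALG$ does not complete $J$).} Let the last released job belong to stage $k$. Until its release, $\ALG$ was running $J$. So it is the only job that $\ALG$ can complete, and $\ALG\le u_k$. Also $\OPT\ge Ru_{k-1}/20=Ru_k/40$, by stage $k-1$ if $k\ge2$ and by (i) if $k=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Let $(p,w)$ be $R$-critical. Release one job of this type at time $0$ with zero slack, and apply Lemma~\ref{lem:stream} with $t_0=p/2$ and $u_0=w/R$.
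\end{proof}

\section{Lower Bounds with Slack}

In the warm-up, the head start of $\OPT$ was a single job. With revoking, slack lets the adversary turn a constant fraction of a nest into a head start. With resuming, it can use a logarithmic fraction.

\subsection{Revoking}

\begin{theorem}\label{thm:revokeLB}
For every catalog, $\CR_{\rm revoke}\ge\nu/80$.
\end{theorem}

\begin{proof}
Take an $R$-critical nest and keep either its odd or its even positions, whichever weigh more. By \eqref{eq:sub} we get an $(R/2)$-critical nest $(p_i,w_i)_{i\le m}$ with $p_{i+1}\le p_i/4$. Let $N$ be its weight.

We run the nested construction of He~\cite{He25} on these types. Put $r_1=0$. For $i=1,\dots,m$, release a job $J_i$ of type $(p_i,w_i)$ and slack $2p_i$ at time $r_i$. Let $a_i$ be the time at which $\ALG$ starts it, or $a_i=r_i+2p_i$ if $\ALG$ lets it expire. Put $r_{i+1}=a_i+p_i/16$, and let $t_0=r_{m+1}$.

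\medskip\emph{What $\ALG$ can do.} For every $i$,
\[
0<t_0-a_i\le\frac{p_i}{16}+\sum_{j>i}\frac{33}{16}\,p_j\le\frac{p_i}{16}+\frac{11\,p_i}{16}=\frac{3p_i}4 .
\]
So nothing is completed by time $t_0$. Every job other than the running one has been revoked or has expired. If $J_i$ is running, it needs at least $p_i/4$ more time.

\emph{What $\OPT$ can do.} The window of $J_{i+1}$ has length at most $3p_i/4$, so it lies in $[a_i,a_i+p_i)$, which lies in the window of $J_i$. Hence $[a_i,a_i+p_i)$ contains all later windows. Start $J_i$ at $r_i$ if $a_i\ge r_i+p_i$, and at $r_i+2p_i$ otherwise. Either choice avoids $[a_i,a_i+p_i)$, so all $m$ jobs are completed.

\medskip
Lemma~\ref{lem:stream} now applies with $R/2$ in place of $R$ and $u_0=2N/R$.
\end{proof}

\subsection{Resuming}

An algorithm that may resume can use the slack of its current job to serve the stream of Lemma~\ref{lem:stream}. We prevent this by forcing it onto a job with zero slack after every level of the nest. Offering a job with slack alongside a job without slack is the idea behind the unweighted bound of~\cite{BHS94,DJT12}.

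\begin{theorem}\label{thm:resumeLB}
If some nest is $R$-critical with $R\ge8$, then $\CR_{\rm resume}\ge R/(960\,b)$, where $b=\lceil\log(16R^2)\rceil$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (comparable weights).}
We find an $(R/8)$-critical nest whose weights are within a factor $R$ of each other. Let $N_0$ be the weight of the given nest. If its types of weight at least $N_0/R$ have total weight at least $N_0/2$, keep them and use \eqref{eq:sub}. Otherwise group the remaining types by the weight ranges $[2^{-k-1}N_0/R,\ 2^{-k}N_0/R)$ for $k\ge0$. They weigh more than $N_0/2$ in total, so some group has at least $R/4$ members. The weight of that group is at least $R/8$ times the weight of each member. So the group is $(R/8)$-critical, because $h$ vanishes in \eqref{eq:critical}.

\step{Step 2 (separated lengths).}
Keep every $b$th type, choosing the offset of largest weight. This gives an $R/(8b)$-critical nest $(p_i,w_i)_{i\le m}$ with $p_{i+1}\le p_i/(16R^2)$. Let $N$ be its weight, and put $R'=R/(24b)$ and $u_0=N/(3R')$. Then
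\begin{equation}\label{eq:vuln}
R'\,h(u_0,w_i)\le p_i\qquad\text{for all }i.
\end{equation}
If $w_m\ge N/3$, the last type alone is $R'$-critical, and Theorem~\ref{thm:interval} gives the ratio $R'/40$. Otherwise let $I$ consist of the odd or of the even indices below $m$, chosen so that $\sum_{i\in I}w_i\ge N/3$.

\step{Step 3 (the rounds).}
There is one round for each $i\in I$, in increasing order. Round $i$ begins with the release of a job $A_i$ of the $i$th type with slack $p_{i+1}/4$. From the same moment, the adversary releases up to $\lceil2R^2\rceil$ copies of the $(i+1)$st type, back to back and with zero slack. Their total length is at most $p_i/4$. At the midpoint of each copy, it tests whether $\ALG$ has run that copy throughout its first half. If so, we call the copy $B_i$, the round ends, and the next round begins at once. If no copy passes the test, the input ends.

\medskip\emph{What $\ALG$ can do.} We claim that when round $i$ ends with a copy $B_i$, $\ALG$ has completed nothing and can complete only $B_i$. By induction, the only older job to consider is $B_{i-2}$, if it exists. The round is too short for $A_i$ or $B_{i-2}$ to finish. Both have waited for $p_{i+1}/2$ time units, which exceeds their slack. The earlier copies of the round failed the test and have zero slack. This proves the claim.

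If no copy passes the test in round $i$, then $\ALG$ completes at most $A_i$ and $B_{i-2}$. By Step~1 it earns at most $2Rw_{i+1}$. The copies give $\OPT\ge2R^2w_{i+1}$, so the ratio is at least $R$. We may thus assume that every round ends with a copy $B_i$.

\emph{What $\OPT$ can do.} The window of $A_{i+2}$ lies inside that of $A_i$. Its length is at most $2p_{i+2}\le p_{i+1}/4$, the slack of $A_i$. So $\OPT$ can run each $A_i$ outside the window of $A_{i+2}$ and earn at least $N/3=R'u_0$.

\medskip
At the end of the last round, the only remaining job of $\ALG$ has zero slack, is half finished, and satisfies \eqref{eq:vuln}. Lemma~\ref{lem:stream} gives the ratio $R'/40=R/(960\,b)$.
\end{proof}

Since every ratio is at least $1$, this yields the third lower bound of Theorem~\ref{thm:main}.

\section{One Algorithm for Every Catalog}

We describe an algorithm \textsc{Clock}, which has a parameter $R$ and two variants.

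\begin{theorem}\label{thm:alg}
Let $T$ be any catalog.
\begin{itemize}
\item[(a)] If $R>\delta$, the restarting variant of \textsc{Clock} starts each job at most twice and is $15R$-competitive against the non-preemptive optimum.
\item[(b)] If $R>\nu$, the revoking variant starts each job at most once and is $54R$-competitive, even against an optimum that may resume jobs.
\end{itemize}
\end{theorem}

Like Woeginger's algorithm~\cite{Woe94}, \textsc{Clock} switches either to a much better job or to one that finishes sooner. There are two differences. Jobs are compared by a \emph{rank}, which measures how large a head start of $\OPT$ a job can withstand. Also, the threshold for switching rises with time, at the speed at which refused jobs could raise the optimum.

\subsection{Ranks}

Fix $R>\delta$. For integers $k$ and $\ell$, let
\[
\theta_k=\frac{R\,2^k}{g(2^k)}\in[0,\infty],\qquad
H_\ell(w)=\sum_{k\ge\ell,\ 2^k<w}\theta_k .
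\]
The \emph{rank} of a type $(p,w)$ is the largest integer $\ell$ with $H_\ell(w)>p$.

\begin{lemma}\label{lem:rank}
Every type in $T$ has a rank. A type of rank at most $\ell$ has weight less than $2R\,2^\ell$. If $R>\nu$, then every nest of types of rank at most $\ell$ has weight less than $2R\,2^\ell$.
\end{lemma}

\begin{proof}
We have $H_\ell(w)=0$ when $2^\ell\ge w$. Since $g$ is non-decreasing, $H_{\lfloor\log u\rfloor}(w)\ge R\,h(u,w)$ for all $u>0$. So if $R\,h(u,w)>p$, then $(p,w)$ has a rank $\sigma\ge\lfloor\log u\rfloor$, and $u<2^{\sigma+1}$. No single type is $R$-critical, so this applies to every type with $u=w/R$. If $R>\nu$, it applies to some member of every nest with $u=N/R$.
\end{proof}

\subsection{The Algorithm}

A job $J_j$ is \emph{available} at time $t$ if $r_j\le t\le r_j+s_j$, it is neither running nor completed, and it has a start left. In the restarting variant each job has two starts, and we set $\beta=1$. In the revoking variant each job has one start, and we set $\beta=2$.

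While the machine is busy, \textsc{Clock} keeps an integer \emph{level} $\ell$, an \emph{alarm time} $\tau\le\infty$, and the planned completion time $C$ of the running job. At time $t$ it first records a completion, if there is one, and then the releases. After that it repeatedly applies the first applicable rule below until none applies. Starting a job aborts the running one.

\begin{enumerate}
\item \textbf{Promote.} If the machine is idle and a job is available, or the machine is busy and an available job has rank above $\ell$, start an available job of highest rank. Set $\ell$ to that rank, and set $\tau=t+\theta_\ell$.
\item \textbf{Tick.} If the machine is busy and $t=\tau$, increase $\ell$ by one, and then set $\tau=t+\theta_\ell$.
\item \textbf{Shortcut.} If an available job $J_j$ has $w_j>2^\ell$ and $t+\beta p_j<\min\{\tau,C\}$, start a shortest such job. Leave $\ell$ and $\tau$ unchanged.
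\end{enumerate}

\begin{lemma}\label{lem:invariant}
The running job always has rank at most $\ell$ and weight greater than $2^\ell$.
\end{lemma}

\begin{proof}
The bound on the rank holds because Shortcut is used only when Promote does not apply. Let $w$ be the weight of the running job. We show that
\[
w>2^\ell\qquad\text{and}\qquad C<\tau+H_{\ell+1}(w)
\]
hold at all times. After Promote starts a job of length $p$, we have $H_\ell(w)>p>0$. Hence $w>2^\ell$ and $C=t+p<t+\theta_\ell+H_{\ell+1}(w)$. After Shortcut, $w>2^\ell$ and $C<\tau$. When Tick is applied we have $\tau=t<C$, so $H_{\ell+1}(w)>0$. Then $w>2^{\ell+1}$ and $H_{\ell+1}(w)=\theta_{\ell+1}+H_{\ell+2}(w)$, and both statements are preserved.
\end{proof}

Rules become applicable only at releases, completions and alarms. There are finitely many starts, and by Lemma~\ref{lem:invariant} each is followed by finitely many ticks. So the algorithm is well defined.

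An \emph{epoch} lasts from a start on the idle machine to the next completion. We cut it into \emph{periods} at each change of level. A job started by Promote belongs to the period that it opens. A period occupies a time interval $[y,z)$, which may be empty. In a period of level $\ell$, call a job \emph{light} if its weight is at most $2^\ell$.

\begin{lemma}\label{lem:period}
The sum of $2^\ell$ over all periods is at most $2\,\ALG$. Moreover, each period $[y,z)$ of level $\ell$ has the following properties.
\begin{itemize}
\item[(i)] Throughout the period, $z\le\min\{\tau,C\}$.
\item[(ii)] Every light job $J_j$ has $\rho_j(z-y)\le R\,2^\ell$.
\item[(iii)] If $J_j$ is available at $t\in[y,z)$ after the rules have been applied, then its rank is at most $\ell$, and either it is light or $t+\beta p_j\ge z$.
\end{itemize}
\end{lemma}

\begin{proof}
Levels increase strictly within an epoch. If the last one is $L$, the epoch contributes less than $2\cdot2^L$ to the sum, and by Lemma~\ref{lem:invariant} it completes a job of weight greater than $2^L$.

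Within a period, $\tau$ is fixed and $C$ can only decrease. The period ends at the latest when one of them is reached, which gives (i). In particular $z-y\le\theta_\ell$. A light job has $\rho_j\le g(2^\ell)$, so $\theta_\ell\le R2^\ell/\rho_j$, which gives (ii). Property (iii) follows from (i), because neither Promote nor Shortcut applies.
\end{proof}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(a)]
The jobs of $\OPT$ that \textsc{Clock} completes weigh at most $\ALG$. We charge each other job $J_j$ of $\OPT$ to a period.

\step{Case 1 ($J_j$ is started twice).}
Charge it to the period of its second start. We claim that a period $[y,z)$ contains at most two second starts.

A job aborted by Shortcut cannot qualify for Shortcut in the same period, since a new run of it would end after the current $C$. As the shortest candidate is chosen, the period contains at most one Shortcut at any instant. Now consider a Shortcut at a time $t>y$. If its job had been released before $t$, that job would have qualified slightly earlier. So it is released at $t$, and this is its first start. Only the Promote and the Shortcut at time $y$ remain, which proves the claim. By Lemmas~\ref{lem:rank} and~\ref{lem:invariant}, a period of level $\ell$ is charged at most $4R\,2^\ell$ in this case.

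\step{Case 2 ($J_j$ is started at most once).}
Let $a_j$ be its start time in $\OPT$. At time $a_j$, the job is running or available in \textsc{Clock}. So the machine is busy, and $a_j$ lies in a period $[y,z)$, say of level $\ell$. Charge $J_j$ to this period. Its rank is at most $\ell$.

At most one job charged in this way has $a_j+p_j\ge z$, and it weighs less than $2R\,2^\ell$. Every other job has $a_j+p_j<z$. Such a job is not running at $a_j$, since that would give $C<z$. By Lemma~\ref{lem:period}(iii) it is light. $\OPT$ runs these light jobs disjointly inside $[y,z)$, so by Lemma~\ref{lem:period}(ii) they weigh at most $R\,2^\ell$.

\medskip
Each period is charged at most $7R\,2^\ell$. Lemma~\ref{lem:period} gives $\OPT\le(14R+1)\ALG\le15R\cdot\ALG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}(b)]
Let $\OPT$ be an optimal schedule with resuming, which processes only jobs that it completes. Consider one of its jobs $J_j$.

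\step{Case 1 (\textsc{Clock} starts $J_j$).}
Charge it to the period of that start. A job started by Shortcut at time $t$ has length less than $(C-t)/2$, and hence less than half the length of the job it replaces. So the jobs started in a period of level $\ell$ form a nest, and their ranks are at most $\ell$. By Lemma~\ref{lem:rank} they weigh less than $2R\,2^\ell$.

\step{Case 2 (\textsc{Clock} never starts $J_j$).}
Then $J_j$ is available throughout $[r_j,r_j+s_j]$. Following the use of critical times in~\cite{DJT12}, we charge it continuously. At each time $t$ at which $\OPT$ processes $J_j$, charge at rate $\rho_j$ the period that contains
\[
t'=\min\{t,\ r_j+s_j\}.
\]
This period exists because $J_j$ is available at $t'$. The charges of $J_j$ add up to $w_j$.

Fix a period $[y,z)$ of level $\ell$. Every job charged to it has rank at most $\ell$, and $y\le t'\le t\le t'+p_j<z+p_j$. Charges made by light jobs at times $t<z$ total at most $R\,2^\ell$, by Lemma~\ref{lem:period}(ii). Every other charge satisfies
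\[
z-2p_j\le t<z+p_j .
\]
The left inequality is clear if $t\ge z$. Otherwise the job is not light, and Lemma~\ref{lem:period}(iii) applies at time $t'$.

Group these other charges by the ranges $2^k\le p_j<2^{k+1}$. Choose a heaviest job in each nonempty group, and let $v_k$ be its weight. Group $k$ charges at rate at most $v_k/2^k$, within a time interval of length $6\cdot2^k$. So it contributes at most $6v_k$. The chosen jobs with even $k$ form a nest, and so do those with odd $k$. Lemma~\ref{lem:rank} gives $\sum_k v_k\le4R\,2^\ell$, so these charges total at most $24R\,2^\ell$.

\medskip
Each period is charged at most $27R\,2^\ell$. Lemma~\ref{lem:period} gives $\OPT\le54R\cdot\ALG$.
\end{proof}

The revoking variant is also a valid algorithm with resuming, and resuming can only increase the optimum. So part (b) bounds both $\CR_{\rm revoke}$ and $\CR_{\rm resume}$. This completes the proof of Theorem~\ref{thm:main}.

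As a by-product, the single restart can be traded for a single random bit.

\begin{corollary}
For every catalog and every $R>\delta$, there is a revoking algorithm that uses one fair random bit and is $30R$-competitive against an oblivious adversary.
\end{corollary}

\begin{proof}
Simulate the restarting variant. Depending on the bit, carry out only the first runs of jobs or only the second runs. Each simulated completion takes place with probability $1/2$.
\end{proof}

\section{When Is a Constant Ratio Possible?}\label{sec:constant}

To decide whether a ratio is finite, no integral is needed. Define
\[
\gamma(T)=\sup_{(p,w),(p',w')\in T}\ \min\Bigl\{\frac w{w'},\ \frac{w'/p'}{w/p}\Bigr\},
\qquad
\lambda(T)=\sup_{\text{nests}}\ \frac{\sum_i w_i}{\max_i w_i}.
\]
Thus $\gamma$ is large when one type is much heavier than another but much less dense. The value $\lambda$ is large when similar weights occur at many length scales.

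\begin{theorem}\label{thm:dichotomy}
For deterministic algorithms and every catalog $T$:
\begin{itemize}
\item[(a)] $\CR_{\rm interval}<\infty\iff\CR_{\rm restart}<\infty\iff\gamma<\infty$.
\item[(b)] $\CR_{\rm revoke}<\infty\iff\CR_{\rm resume}<\infty\iff\gamma<\infty\text{ and }\lambda<\infty$.
\end{itemize}
\end{theorem}

This follows from Theorem~\ref{thm:main} and the next lemma.

\begin{lemma}\label{lem:compare}
We have $\gamma\le\delta\le\gamma^2+\gamma$ and $\max\{\delta,\lambda\}\le\nu\le\lambda\delta$.
\end{lemma}

\begin{proof}
Take two types with densities $\rho$ and $\rho'$, and let $R=\min\{w/w',\rho'/\rho\}$. For $u\ge w/R$ we have $g(u)\ge\rho'$. So $R\,h(w/R,w)\le Rw/\rho'\le p$, and $\gamma\le\delta$.

Next let $(p,w)$ be $R$-critical with $R>\gamma\ge1$. Every type of weight less than $w/\gamma$ has density at most $\gamma\rho$. Therefore
\[
p\ge R\,h(w/R,\,w/\gamma)\ge\frac{R\,(w/\gamma-w/R)}{\gamma\rho}=p\cdot\frac{R-\gamma}{\gamma^2},
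\]
and $R\le\gamma^2+\gamma$.

Every nest is $(N/\max_iw_i)$-critical, so $\lambda\le\nu$. If a nest is $R$-critical, its heaviest type is $(R/\lambda)$-critical by \eqref{eq:sub}. So $\nu\le\lambda\delta$.
\end{proof}

We now evaluate the parameters on some catalogs.

\step{Benevolent weights.}
For C-benevolent and D-benevolent functions, a heavier type is never less dense. So $\gamma=1$, $\delta\le2$ and $\nu=\Theta(\lambda)$. For a C-benevolent function the weights along a nest at least halve, so $\lambda\le2$ and all three models have a constant ratio. For a D-benevolent $f$ on $(0,\infty)$, revoking (or resuming) has a constant ratio if and only if
\[
\text{there is a $K>1$ with } f(Kp)\le f(p)/2\text{ for all }p.
\]
Indeed, if $K$ exists, the weights along a nest at least double every $\lceil\log K\rceil$ positions, so $\lambda\le2\lceil\log K\rceil$. If not, then for every $k$ some $p$ has $f(2^kp)>f(p)/2$, and the lengths $2^kp,\dots,2p,p$ show that $\lambda>k/2$.

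\step{Unit weights.}
Here $g(u)=0$ for $u<1$, so a nest of $m$ types is $R$-critical exactly when $R\le m$. Thus $\delta=1$, and $\nu$ is the supremum of the sizes of nests. For a given set of lengths, the ratio with revoking is therefore governed by the number of length scales in the set.

\step{Arbitrary weights, lengths in $[1,\Delta]$.}
Here $g(u)=u$, and for $R\ge1$ a type is $R$-critical exactly when $R\ln R\le p$. This gives the familiar order $\delta=\Theta(\Delta/\log\Delta)$.

\step{Concave weights, lengths in $[1,\Delta]$.}
Suppose that $f(1)=1$ and $1\le f(p)\le p$. Then $g(u)=0$ for $u<1$ and $g(u)=1$ for $u\ge1$. A nest is $R$-critical exactly when
\[
R\le N\qquad\text{and}\qquad Rw_i\le N+p_i\ \text{ for all }i.
\]
In particular $\delta=\sup_p\min\{f(p),\,1+p/f(p)\}$.

For $f(p)=p^\alpha$ with fixed $0<\alpha<1$, the value $\lambda$ is bounded. Theorem~\ref{thm:interval} holds in all three models, so all three ratios are $\Theta(\nu)=\Theta(\Delta^{\min\{\alpha,1-\alpha\}})$. Here restarting is worth only a constant factor.

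For $f(p)=1+\ln p$ we get $\delta=\Theta(\log\Delta)$. Every nest has weight $O(\log^2\Delta)$. For large $\Delta$, the powers of two in $[\sqrt\Delta,\Delta]$ form an $N$-critical nest with $N=\Theta(\log^2\Delta)$. So the ratio is $\Theta(\log\Delta)$ with restarting and $\Theta(\log^2\Delta)$ with revoking.

\section{Resuming Can Save the Logarithm}\label{sec:unit}

The weights $p^\alpha$ show that the upper bound on $\CR_{\rm resume}$ in Theorem~\ref{thm:main} can be tight. We now show the same for the lower bound. Unit weights and lengths in $[1,\Delta]$ give $\nu=\lfloor\log\Delta\rfloor+1$.

\begin{theorem}\label{thm:unit}
For unit weights and lengths in $[1,\Delta]$, where $\Delta\ge4$ is known to the algorithm, $\CR_{\rm resume}=\Theta(\log\Delta/\log\log\Delta)$.
\end{theorem}

The lower bound is due to Baruah et al.~\cite{BHS94}. For the upper bound, fix $K\ge4$, and put $B=16K$ and $\eta=1/(2K)$. A job is \emph{tight} if $s_j\le p_j/K$ and \emph{loose} otherwise. We treat loose jobs by threshold admission, in the style of~\cite{LMNY13,CEMSS20}, and tight jobs by the earliest-finish rule of~\cite{FN95}. The task is to make the two share one machine deterministically.

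\step{Loose jobs.}
A loose job $J_j$ may be admitted during $E_j=[r_j,\ d_j-(1+\eta)p_j]$. If it is admitted at time $a$, its \emph{span} is $[a,\ a+(1+\eta)p_j)$. The \emph{owner} at time $t$ is the shortest admitted job whose span contains $t$. Let $q(t)$ be its length, with $q(t)=\infty$ if there is no owner. Whenever a job not yet admitted has $t\in E_j$ and $p_j\le q(t)/B$, we admit it, one job at a time. The endpoints of spans are called \emph{events}. The owner changes only at events.

\step{Tight jobs.}
At an event, any unfinished running tight job is dropped. After the admissions at time $t$, a tight job released at $t$ is started if $p_j\le q(t)/B$ and it would finish before the running tight job, if there is one. The replaced job is dropped. When no tight job is running, the machine works on the owner, provided that the owner is unfinished.

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
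Let $n$ be the number of admitted jobs. A \emph{mark} is an event or a completion of a tight job, so there are at most $2n+\ALG$ marks.

\step{Step 1 ($n\le3\,\ALG$).}
The \emph{parent} of an admitted job is the owner just before its admission, if there is one. When two spans overlap, the job admitted later is shorter by a factor of at least $B$. By induction on the order of admission, every job admitted after $J_i$ and during its span is a descendant of $J_i$. So during this span the owner is $J_i$ or a descendant. The spans of one child of $J_i$ and of all descendants of that child lie in an interval of length
\[
(1+\eta)\,p_i\,(B^{-1}+B^{-2}+\cdots)\le2p_i/B .
\]

A \emph{streak} begins when a tight job is started while none is running, and it ends at the next mark. There are at most $2n+\ALG$ streaks. During a streak the owner is fixed and the planned completion time only decreases. So a streak with owner $J_i$ lasts at most $p_i/B$.

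Suppose that $J_i$ has $c_i$ children and owns $e_i$ streaks. Other jobs then take at most $(2c_i+e_i)p_i/B$ of its span. Since $\eta p_i=8p_i/B$, it is completed unless $2c_i+e_i>8$. As $\sum_ic_i\le n$, at most $(4n+\ALG)/8$ admitted jobs fail. Hence $n-\ALG\le(4n+\ALG)/8$, which gives $n\le3\,\ALG$.

\step{Step 2 (loose jobs of $\OPT$).}
At most $n$ of them are admitted. Consider those that are never admitted and have length in $[x,2x)$, where $x$ is a power of two. For each of them, $q(t)<2Bx$ throughout $E_j$. So the union $U$ of their intervals $E_j$ is covered by spans of admitted jobs $J_i$ with $p_i<2Bx$.

We have $|E_j|=s_j-\eta p_j\ge s_j/2$, so the window of $J_j$ has length at most $2Ks_j\le4K|E_j|$. If $E_j$ lies in a component $[a,a']$ of $U$, the window therefore lies in $[a,\ a+4K(a'-a)]$. The windows thus cover at most $4K|U|$ time, and there are at most $4K|U|/x$ such jobs. Summing over $x$, the number of loose jobs of $\OPT$ that are never admitted is at most
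\[
\sum_{i\text{ admitted}}\ \sum_{x>p_i/(2B)}\frac{4K\cdot2p_i}{x}\le32KB\,n .
\]

\step{Step 3 (tight jobs of $\OPT$).}
First suppose that $[r_j,d_j]$ contains no mark. If $p_j\le q(r_j)/B$, then just after $r_j$ a tight job is running that is planned to finish by $r_j+p_j$. This would produce a mark in $[r_j,d_j]$. So there is an owner $J_i$ with $p_j>p_i/B$, and the window of $J_j$ lies in its span. $\OPT$ has at most $2B$ such jobs for each admitted job.

Now fix a mark $t$, and consider the tight jobs of $\OPT$ with $t\in[r_j,d_j]$. Take those that receive at least half of their processing after $t$, and sort them by non-increasing deadline. If $J_j$ follows $J_i$, then $\OPT$ spends at least $p_j/2$ on $J_j$ inside the window of $J_i$. Hence $p_j/2\le s_i\le p_i/K$. So there are at most $1+\log\Delta/\log(K/2)$ such jobs. By symmetry, the same bound holds for those that receive at least half of their processing before $t$.

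\medskip
Together, the three steps give
\[
\OPT\le(1+32KB+2B)\,n+2\,(2n+\ALG)\Bigl(1+\frac{\log\Delta}{\log(K/2)}\Bigr)
=O\Bigl(K^2+\frac{\log\Delta}{\log K}\Bigr)\ALG .
\]
Taking $K=4+(\log\Delta)^{1/3}$ proves the theorem.
\end{proof}

\section{Conclusions and Discussion}

For deterministic algorithms on one machine, a known catalog can rule out a constant ratio in only two ways. It may contain heavy jobs that are much less dense than light ones, and then no form of preemption helps. Or it may contain similar weights at many length scales, which is the obstruction found in~\cite{BHS94} for resuming and in~\cite{He25} for revoking. One restart per job removes the second obstruction. The parameter $\nu$ measures how the two combine.

Several questions remain. For resuming, our bounds on a general catalog differ by a factor $O(\log2\nu)$. Both ends are attained, so a tight answer needs a third parameter. We have not optimized the constants, and it would be interesting to know whether a second restart ever improves the exact ratio. \textsc{Clock} uses the catalog to compute ranks, and we do not know how much is lost when the catalog must be learned from the input. Finally, our catalogs place no restriction on slack. One could ask for a similar classification when they do, or when there are several machines.

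\begin{thebibliography}{99}

\bibitem{BHS94}
S.~K. Baruah, J.~Haritsa and N.~Sharma.
On-line scheduling to maximize task completions.
In \emph{Proc. IEEE Real-Time Systems Symposium}, pages 228--236, 1994.

\bibitem{BHM26}
A.~Borodin, C.~He and N.~Mottu.
Revisiting real-time interval and throughput maximization.
arXiv:2607.16163, version of December 2026.

\bibitem{CI98}
R.~Canetti and S.~Irani.
Bounding the power of preemption in randomized scheduling.
\emph{SIAM Journal on Computing}, 27(4):993--1015, 1998.

\bibitem{CEMSS20}
L.~Chen, F.~Eberle, N.~Megow, K.~Schewior and C.~Stein.
A general framework for handling commitment in online throughput maximization.
\emph{Mathematical Programming}, 183, 2020. arXiv:1811.08238.

\bibitem{DJT12}
C.~D\"urr, {\L}.~Je\.z and Nguyen Kim Thang.
Online scheduling of bounded length jobs to maximize throughput.
\emph{Journal of Scheduling}, 15, 2012. arXiv:0902.2209.

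\bibitem{FN95}
U.~Faigle and W.~M. Nawijn.
Note on scheduling intervals on-line.
\emph{Discrete Applied Mathematics}, 58(1):13--17, 1995.

\bibitem{He25}
C.~He.
Revoke vs.\ restart in unweighted throughput scheduling.
arXiv:2510.15318, 2025.

\bibitem{HPW00}
H.~Hoogeveen, C.~N. Potts and G.~J. Woeginger.
On-line scheduling on a single machine: maximizing the number of early jobs.
\emph{Operations Research Letters}, 27(5):193--197, 2000.

\bibitem{KP03}
B.~Kalyanasundaram and K.~R. Pruhs.
Maximizing job completions online.
\emph{Journal of Algorithms}, 49(1):63--85, 2003.

\bibitem{KS95}
G.~Koren and D.~Shasha.
$D^{over}$: an optimal on-line scheduling algorithm for overloaded uniprocessor real-time systems.
\emph{SIAM Journal on Computing}, 24(2):318--339, 1995.

\bibitem{LMNY13}
B.~Lucier, I.~Menache, J.~Naor and J.~Yaniv.
Efficient online scheduling for deadline-sensitive jobs.
In \emph{Proc. SPAA}, 2013.

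\bibitem{Ting08}
H.-F. Ting.
A near optimal scheduler for on-demand data broadcasts.
\emph{Theoretical Computer Science}, 401(1--3):77--84, 2008.

\bibitem{Woe94}
G.~J. Woeginger.
On-line scheduling of jobs with fixed start and end times.
\emph{Theoretical Computer Science}, 130(1):5--16, 1994.

\bibitem{ZL26}
Z.~Zhou and X.~Li.
Online throughput with equal slack: processing times and weights.
arXiv:2612.23689, 2026.

\end{thebibliography}

\end{document}
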